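# Kernel Goodness-of-fit Tests for Composite Hypotheses at the Minimax $L_1$ Rate

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how far, in $L_1$, a density must be from a given class for a test to detect the difference. The kernel test of Cao & Lugosi [*Scand. J. Statist.* 32 (2005) 599] needs, in general, a distance of the order of the estimation error. For a modified statistic, and for arbitrary classes, the stochastic part of this error is replaced by its geometric mean with a local complexity of the class. A second test, for bounded densities, gains a further logarithmic factor. A matching lower bound then gives, up to constants, the minimax rate for the hardest class of $L_1$ entropy $\epsilon^{-p}$ against smooth alternatives in any dimension. For smoothness two on the line, the rate is $n^{-4/9}$ if $p\le 2/9$, $(n^{2+p}\log^p n)^{-2/(8+9p)}$ if $2/9<p<1/2$, and $n^{-2/5}$ if $p\ge1/2$.

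Key words: composite hypothesis, goodness-of-fit test, kernel density estimator, metric entropy, minimax rate

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with an unknown density $f$ on $\mathbb R^d$, and let $\mathcal F$ be a class of densities. We look for a test of $\mathcal H_0:f\in\mathcal F$ that has level $\alpha$ and accepts with probability at most $\beta$ unless
$$\rho(f)=\inf_{g\in\mathcal F}\|f-g\|$$
is small. A norm without a subscript is the $L_1$ norm.

The kernel $K$ is bounded, vanishes outside $[-1/2,1/2]^d$ and integrates to one. It may take negative values. Write $\kappa=\|K\|$, $K_h=h^{-d}K(\cdot/h)$ and $f_{n,h}=n^{-1}\sum_iK_h(\cdot-X_i)$. The entropy $H_{\mathcal G}(\epsilon)$ of a class $\mathcal G$ is the logarithm of the least number of closed $L_1$ balls of radius $\epsilon$, centred at densities, that cover $\mathcal G$. It is zero for the empty class.

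Cao & Lugosi (2005) proposed to reject for large values of $T_n=\inf_{g\in\mathcal F}\|f_{n,h}-g\|$. Their main theorem bounds the probability of acceptance exponentially once $\mathbb E_fT_n$ exceeds $\sup_{g\in\mathcal F}\mathbb E_gT_n$ by a multiple of $n^{-1/2}$. By the triangle inequality, this holds when $\rho(f)$ exceeds the errors of the kernel estimator, which are of order $n^{-2/5}$ for twice differentiable densities on an interval. They asked when their test attains the minimax rate of testing. We show that it cannot beat $n^{-2/5}$ even for a certain class with two elements. We then construct kernel tests that attain the best rate possible under an entropy condition on $\mathcal F$.

For a simple hypothesis and alternatives of smoothness $s$, the minimax rate $n^{-2s/(4s+d)}$ goes back to Ingster (1987); see Balakrishnan & Wasserman (2019) and Kim (2026) for refinements. Composite hypotheses have mostly been treated in $L_2$. Pouet (2002) and Fromont & Laurent (2006) consider parametric classes, and Gayraud & Pouet (2005) consider classes of small entropy in regression. The closest result is proposition 2 of Bull & Nickl (2013). Under an $L_2$ entropy condition of order $\epsilon^{-p}$, their rate is the larger of the rate for a simple hypothesis and the estimation rate $n^{-1/(2+p)}$. We find that this rule fails in $L_1$, where the rate can be polynomially slower than both.

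Testing an $L_1$ neighbourhood of a single distribution was studied by Ingster (2001), Canonne *et al.* (2022) and Kania *et al.* (2025). The last two papers determine the cost of the neighbourhood up to logarithmic factors. Here that cost has to be balanced against the number of neighbourhoods needed to cover $\mathcal F$, and we also determine the logarithm.

Several tools are borrowed. Our first statistic is a kernel version of the discrete two-sample statistic of Diakonikolas *et al.* (2021), and its mean is an energy distance (Székely & Rizzo, 2013). The second test selects a candidate and then tests it, as in Acharya *et al.* (2015). The selection adapts the method of Yatracos (1985) to a different norm, and the unbiased estimation of a trigonometric approximation of $|x|$ comes from Lepski *et al.* (1999). The lower bound uses priors with equal moments, as in that paper and in Ingster (2001), together with the soft-covering argument of Wyner (1975).

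Section 2 contains the general power bound and section 3 the sharper test for bounded densities. The minimax rates are stated in section 4, and the lower bounds are proved in section 5. We do not discuss computation or optimize constants.

## 2. General results

Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Let $\hat f_1,\hat f_2$ be the kernel estimates, with smoothing factor $h$, built from the first $m$ and the next $m$ observations. For a density $g$, let $g^*,g^{**}$ be the same estimates built from two independent artificial samples of size $m$ from $g$, and let $\mathbb E^*$ average over these samples. Define
$$S(g)=\mathbb E^*\big\{\|\hat f_1-g^*\|+\|\hat f_2-g^{**}\|-\|g^*-g^{**}\|\big\}-\|\hat f_1-\hat f_2\|.$$
We reject $\mathcal H_0$ if
$$\inf_{g\in\mathcal F}S(g)>4\kappa\sqrt{\log(1/\alpha)/m}.\tag{1}$$

The critical value does not depend on $\mathcal F$. To obtain power, smoothing must preserve part of the difference between $f$ and the class. We assume that, for some Borel set $A$ of finite measure $|A|$,
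$$\int_A|K_h*(f-g)|\ge\tfrac14\|f-g\|\qquad\text{for all }g\in\mathcal F.\tag{2}$$
Since $\int_A|f-g|\ge\|f-g\|/2-\int_{A^c}f$, a sufficient condition is
$$\rho(f)\ge8\sup_{g\in\mathcal F\cup\{f\}}\|K_h*g-g\|+4\int_{A^c}f.\tag{3}$$
Put
$$v=\mathbb E_f\|f_{n,h}-K_h*f\|+\frac{|A|}{nh^d},\qquad q=\frac1n+\sup_x\int_{x+[0,h]^d}f.$$

**Theorem 1**
*For every class $\mathcal F$ and every $h>0$, the test (1) has level $\alpha$. There is a constant $C$, depending only on $K$ and $d$, with the following property. Let $f$ be any density satisfying (2), let $H$ be the entropy of $\mathcal F_f=\{g\in\mathcal F:\|f-g\|<Cv\}$, and let*
$$\gamma=\sqrt{\frac1n\log\frac{\mathrm e}{\alpha\beta}}+\inf_{\epsilon>0}\left(\epsilon+\frac{\min\{\sqrt{H(\epsilon)},\ \sqrt q\,H(\epsilon)\}}{\sqrt n}\right).$$
*If $\rho(f)\ge C(\sqrt{v\gamma}+\gamma)$, then $\mathbb P_f[\mathcal H_0\text{ is accepted}]\le\beta$.*

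The explicit bounds of Cao & Lugosi (2005) add the estimation error to a complexity of the form $\inf_\epsilon(\epsilon+\sqrt{H_{\mathcal F}(\epsilon)/n})$. Here the variation term $v$ enters only through $\sqrt{v\gamma}$, which makes undersmoothing profitable. The complexity is also smaller, because it is local and because $q$ is typically of order $h^d$. If $\rho(f)\ge Cv$, then $\mathcal F_f$ is empty and the size of $\mathcal F$ plays no role.

The proof rests on three lemmas. For an integrable function $a$, put $\Phi a(x,z)=\mathbb I\{z<a(x)\}-\mathbb I\{z<0\}$. In $L_2(\mathbb R^{d+1})$,
$$\|\Phi a-\Phi a'\|_2^2=\|a-a'\|.\tag{4}$$
The Poisson version of the estimate is $\tilde g=m^{-1}\sum_{i\le N}K_h(\cdot-Y_i)$, where the $Y_i$ are drawn from $g$ and $N$ is an independent Poisson($m$) variable. Extend each half of the data by further draws from $f$, and let $\tilde f_1,\tilde f_2$ be the resulting independent Poisson versions, with sample sizes $N_1,N_2$. Define
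$$\mu_g=\mathbb E\,\Phi\tilde g,\qquad w_g=\mu_f-\mu_g,\qquad \xi_i=\Phi\tilde f_i-\mu_f.$$
We have
$$\|\tilde f_i-\hat f_i\|\le\kappa|N_i-m|/m,\qquad \mathbb E_f\|\hat f_i-K_h*f\|\le3v,\tag{5}$$
the latter by Jensen's inequality and $n\le3m$. In this section, constants depend only on $K$ and $d$.

**Lemma 1**
*For all densities $f,g,g'$ and all $u>0$:*

(a) *$\mathbb E_fS(f)=0$, and each of $\pm(S(g)-\mathbb E_fS(g))$ exceeds $4\kappa\sqrt{u/m}$ with probability at most $\mathrm e^{-u}$;*

(b) *$|S(g)-S(g')|\le4\kappa\|g-g'\|$ and $\|\mu_g-\mu_{g'}\|_2^2\le\kappa\|g-g'\|$;*

(c) *with $R=2\kappa(|N_1-m|+|N_2-m|)/m+8\kappa/\sqrt m$,*
$$S(g)-S(f)\ge2\|w_g\|_2^2+2\langle w_g,\xi_1+\xi_2\rangle-R.$$

*Proof.* The four terms of $S(f)$ have the same mean. Changing one of the $2m$ observations changes $S(g)$ by at most $4\kappa/m$. Thus (a) follows from the inequality of McDiarmid (1989).

Under a maximal coupling of draws from $g$ and $g'$, the corresponding estimates, Poisson or not, are at expected distance at most $\kappa\|g-g'\|$. With (4) and Jensen's inequality, this gives (b). It also shows that the infimum in (1) is measurable, as $L_1$ is separable.

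In $S(g)-S(f)$ the term $\|\hat f_1-\hat f_2\|$ cancels. Replacing the remaining estimates by their Poisson versions costs at most $R$. By (4),
$$\mathbb E^*\|a-\tilde g^*\|-\tfrac12\mathbb E^*\|\tilde g^*-\tilde g^{**}\|=\|\Phi a-\mu_g\|_2^2.$$
The difference therefore becomes $\sum_{i=1}^2(\|\xi_i+w_g\|_2^2-\|\xi_i\|_2^2)$, which proves (c).

The next lemma bounds the leading term in (c) from below.

**Lemma 2**
*If (2) holds, $g\in\mathcal F$ and $\delta=\|f-g\|\ge n^{-1/2}$, then $\|w_g\|_2^2\ge c_1\min(\delta^2/v,\delta)$.*

*Proof.* Fix $x$. Let $W,U,V$ be the sums of $K_h(x-y)/m$ over the points $y$ of independent Poisson processes with intensities $m\min(f,g)$, $m(f-g)_+$ and $m(g-f)_+$. Then $W+U$ and $W+V$ are distributed as $\tilde f_1(x)$ and $\tilde g(x)$. Put
$$a=\frac{\|K\|_\infty}{mh^d},\qquad b=(|K_h|*|f-g|)(x),\qquad e=\mathbb E|\tilde f_1(x)-K_h*f(x)|.$$
Jensen's inequality and the moment formulas for Poisson sums give
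$$\mathbb E|W-\mathbb EW|\le e,\qquad\mathbb E|U|+\mathbb E|V|\le b,\qquad\mathbb EU^2+\mathbb EV^2\le b(a+b).$$
Let $I_x$ be the interval with centre $\mathbb EW$ and half-length $16\kappa(e+a+b)$, and let $\chi$ be the projection onto $I_x$. Then
$$|\chi(W+U)-\chi(W)-U|\le|U|\big(\mathbb I\{|W-\mathbb EW|>16\kappa e\}+\mathbb I\{|U|>16\kappa(a+b)\}\big),$$
and likewise for $V$. By independence and Markov's inequality, the two expected errors sum to at most $b/(8\kappa)$. Moreover,
$$\mathbb E\chi(W+U)-\mathbb E\chi(W+V)=\int_{I_x}w_g(x,z)\,\mathrm dz.$$
Hence $|K_h*(f-g)(x)|\le b/(8\kappa)+\int_{I_x}|w_g(x,z)|\,\mathrm dz$.

Integrate over $A$, using $\int b=\kappa\delta$. By (2), (5) and the Cauchy–Schwarz inequality,
$$\frac{\delta^2}{64}\le\|w_g\|_2^2\int_A|I_x|\,\mathrm dx\le32\kappa\|w_g\|_2^2\Big(3v+\frac\kappa{\sqrt m}+a|A|+\kappa\delta\Big).$$
The last bracket is at most a constant times $v+\delta$.

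The gain in complexity comes from the following sub-Gaussian property.

**Lemma 3**
*Let $\sigma=2\|K\|_\infty\sqrt{q/m}$. For every $w\in L_2(\mathbb R^{d+1})$,*
$$\mathbb E\,\mathrm e^{\langle w,\xi_1\rangle}\le\exp(2^{d+1}\sigma\|w\|_2^2).$$

*Proof.* The variable $D(x)=h^d(\tilde f_1-\tilde f_2)(x)/\sigma$ is symmetric. As $qm\ge1/3$ and $\cosh y-1\le y^2$ for $|y|\le1$,
$$\mathbb E\,\mathrm e^{D(x)}\le\exp\Big\{2mq\Big(\cosh\frac1{2\sqrt{qm}}-1\Big)\Big\}\le\mathrm e^{1/2}.$$
Thus $\mathbb E\,\mathrm e^{|D(x)|}\le4$. Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $h$, and put $D_Q=\int_Q|\tilde f_1-\tilde f_2|$. By Jensen's inequality, $\mathbb E\,\mathrm e^{D_Q/\sigma}\le4$, so $\mathbb ED_Q^j\le4\,j!\,\sigma^j$.

Let $w_Q$ be the restriction of $w$ to $Q\times\mathbb R$. The variable $\langle w_Q,\xi_1-\xi_2\rangle$ is symmetric, and by (4) its square is at most $\|w_Q\|_2^2D_Q$. Therefore
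$$\mathbb E\,\mathrm e^{\langle w_Q,\xi_1\rangle}\le\mathbb E\,\mathrm e^{\langle w_Q,\xi_1-\xi_2\rangle}\le1+\sum_{j\ge1}\frac{4\,j!}{(2j)!}(\sigma\|w_Q\|_2^2)^j\le\mathrm e^{2\sigma\|w_Q\|_2^2}.$$
Sort the cubes into $2^d$ groups by the parities of their indices. Within a group, the variables $\langle w_Q,\xi_1\rangle$ depend on disjoint parts of the Poisson process and are independent. Apply the last bound to $2^dw$, use Fatou's lemma within each group, and use Hölder's inequality across the groups.

*Proof of theorem 1.* If $f\in\mathcal F$, the infimum in (1) is at most $S(f)$, so lemma 1(a) gives the level.

For the power, let $u=\log(8/\beta)$. Then $\sqrt{u/m}\le3\gamma$. As $C\gamma\le\rho(f)\le2$, we have $u\le m$ if $C\ge6$. By lemma 1(a), Bernstein's inequality and McDiarmid's inequality, with probability at least $1-7\mathrm e^{-u}$,
$$S(f)\ge-4\kappa\sqrt{u/m},\qquad|N_i-m|\le3\sqrt{mu},\qquad\|\hat f_i-K_h*f\|\le3v+\kappa\sqrt{2u/m}$$
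for $i=1,2$. On this event, every density $g$ satisfies
$$S(g)\ge2\|w_g\|_2^2+2\langle w_g,\xi_1+\xi_2\rangle-C_1\gamma.\tag{6}$$

First let $g\in\mathcal F\setminus\mathcal F_f$. By (4) and Jensen's inequality,
$$\|\xi_i\|_2^2\le\|\tilde f_i-K_h*f\|+\mathbb E\|\tilde f_i-K_h*f\|.$$
So (5) and (6) give $S(g)\ge\|w_g\|_2^2-C_2(v+\gamma)$. As $\|f-g\|\ge C\max(v,\gamma)$, lemma 2 yields
$$S(g)\ge(c_1C/2-C_2)(v+\gamma).\tag{7}$$

To treat $\mathcal F_f$, choose $\epsilon$ within $n^{-1/2}$ of attaining the infimum in $\gamma$. Write $H=H(\epsilon)$, and let the $g_j$ be the centres of a minimal $\epsilon$-cover. We claim that, outside a further event of probability $\mathrm e^{-u}$,
$$S(g_j)\ge\|w_{g_j}\|_2^2-C_3\gamma\qquad\text{for all }j.\tag{8}$$
Suppose that $u\le H\le1/q$. By lemma 3 and Chernoff's bound, for all $w$ and $y>0$,
$$\mathbb P\big[\|w\|_2^2+2\langle w,\xi_1+\xi_2\rangle<-2^{d+4}\sigma y\big]\le\mathrm e^{-y}.$$
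Take $y=H+u\le2H$. As $H\sqrt{q/n}\le\gamma$, the union bound and (6) give (8). In all other cases $\sqrt{(H+u)/n}\le3\gamma$. Lemma 1(c) gives $\mathbb E_fS(g_j)\ge2\|w_{g_j}\|_2^2-12\kappa/\sqrt m$, and (8) follows from lemma 1(a) with $H+u$ in place of $u$.

By (8), lemma 1(b) and lemma 2, every $g\in\mathcal F_f$ satisfies
$$S(g)\ge\tfrac12\|w_g\|_2^2-C_4\gamma\ge(c_1C/2-C_4)\gamma.$$
The critical value is at most $7\kappa\gamma$. For large $C$, this bound and (7) force rejection. The exceptional events have total probability at most $8\mathrm e^{-u}=\beta$.

## 3. A sharper test for bounded densities

Suppose now that the densities are bounded by a known $L$. We can then reduce the cost of the covering radius $\epsilon$. The test is randomized, and in this section constants depend on $K,d,L,\alpha$ and $\beta$.

**Theorem 2**
*Let all densities in $\mathcal F$ be bounded by $L$. Fix $h>0$, $\lambda\ge1$ and $\epsilon>0$ with $H_{\mathcal F}(\epsilon)<\infty$, and put*
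$$b=\frac1{\sqrt{\lambda nh^d}},\qquad\tau=\frac{\mathrm e^{\lambda/2}}{nh^{d/2}}+\frac{1+H_{\mathcal F}(\epsilon)}n+\epsilon\min(1,b).$$
*There is a test of level $\alpha$ such that $\mathbb P_f[\mathcal H_0\text{ is accepted}]\le\beta$ for every density $f\le L$ satisfying (2) and*
$$\rho(f)\ge C\big(\sqrt{|A|\tau}+\tau/b\big).$$

The first $m$ observations are used to select a candidate. Take a $2\epsilon$-cover $\{g_j\}\subset\mathcal F$ with at most $\exp H_{\mathcal F}(\epsilon)$ elements. Put $\eta^2=(1+H_{\mathcal F}(\epsilon))/n$ and $\epsilon'=\epsilon+\eta^2$, and define
$$\|a\|_*=\sup\Big\{\int a\phi:\ \|\phi\|_\infty\le1/\epsilon',\ \|\phi\|_2\le1/\eta\Big\}.$$
By weak compactness, the supremum for $a=g_i-g_j$ is attained at some $\phi_{ij}$. Let $\hat g$ minimize, over the cover,
$$\max_{i,j}\Big|\int g\phi_{ij}-\frac1m\sum_{l\le m}\phi_{ij}(X_l)\Big|.\tag{9}$$
Write $\Delta=K_h*(f-\hat g)$.

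**Lemma 4**
*If $f\in\mathcal F$, then with probability at least $1-\alpha/2$, for all $y>0$,*
$$\int\min(\Delta^2,y|\Delta|)\le C_1(\eta^2+y\epsilon').$$

*Proof.* Let $Z$ be the value of (9) at $g=f$. Each $\phi_{ij}(X_1)$ has variance at most $L/\eta^2$ and is bounded by $1/\eta^2$. By Bernstein's inequality and the union bound, $Z$ is at most a constant with probability at least $1-\alpha/2$.

Some $g_j$ has $\|f-g_j\|_*\le2$, so (9) is at most $2+Z$ at both $g_j$ and $\hat g$. Thus $\|\hat g-g_j\|_*\le4+2Z$. Convolution increases neither $\|\phi\|_\infty$ nor $\|\phi\|_2$ by more than a factor $\kappa$, whence $\|\Delta\|_*\le\kappa(6+2Z)$.

Put $y_0=\eta^2/\epsilon'$ and $I=\int\min(\Delta^2,y_0|\Delta|)$. Let $\phi$ be $\Delta$ truncated at $\pm y_0$, so that $\int\Delta\phi=I$ and $\|\phi\|_2^2\le I$. If $I\ge\eta^2$, then $\phi/(\eta\sqrt I)$ is admissible in the definition of $\|\cdot\|_*$. Hence $I\le\eta^2\max(1,\|\Delta\|_*^2)$ in all cases. The integral in the lemma is at most $\max(1,y/y_0)I$.

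The next $m$ observations are used to test the candidate. Let $\nu=m/2$ and draw an independent Poisson($\nu$) variable $N$. If $N>m$, accept. Otherwise, with $\Omega^2=\lambda\nu h^d/(L\int K^2)$, compute
$$Z_\omega(x)=\mathrm e^{-\mathrm i\omega K_h*\hat g(x)}\prod_{l=1}^N\Big(1+\frac{\mathrm i\omega}\nu K_h(x-X_{m+l})\Big),$$
$$W(x)=\frac2\Omega\int_0^\Omega\frac{1-\operatorname{Re}Z_\omega(x)}{\omega^2}\,\mathrm d\omega,\qquad W=\int W(x)\,\mathrm dx.$$
Note that $1/\Omega$ is of the order of $b$. For the analysis we extend the sample, so that $W$ is defined for every $N$. Put
$$\Psi(z)=\frac2\Omega\int_0^\Omega\frac{1-\cos\omega z}{\omega^2}\,\mathrm d\omega.$$
We have $1-\cos y\le y^2/2$, $\int_0^\infty(1-\cos y)y^{-2}\,\mathrm dy=\pi/2$, and $1-\cos y\ge y^2/3$ on $[-1,1]$. Hence
$$\tfrac23\min(z^2,|z|/\Omega)\le\Psi(z)\le\min(z^2,\pi|z|/\Omega).\tag{10}$$

**Lemma 5**
*If $f\le L$, then, given $\hat g$, the statistic $W$ has mean $\mu=\int\Psi(\Delta)$ and variance at most $C_2(\tau^2+\tau\mu)$.*

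*Proof.* Let $\sigma^2(x)=(K_h^2*f)(x)/\nu$, and for $\omega\le\Omega$ put $y=\omega^2\sigma^2(x)\le\lambda$. The identity $\mathbb E\prod_l(1+a(X_{m+l}))=\exp(\nu\int af)$ gives
$$\mathbb EZ_\omega=\mathrm e^{\mathrm i\omega\Delta},\qquad\mathbb E|Z_\omega|^2=\mathrm e^y,\qquad\mathbb EZ_\omega^2=\mathrm e^{2\mathrm i\omega\Delta-y}.$$
Consequently,
$$\operatorname{var}(\operatorname{Re}Z_\omega)=\cosh y-1+(1-\mathrm e^{-y})\sin^2\omega\Delta\le y^2\mathrm e^\lambda+2y(1-\cos\omega\Delta).$$
As $\sigma^2$ and $\Delta^2$ are integrable, Fubini's theorem applies and gives the mean. The Minkowski and Cauchy–Schwarz inequalities in $\omega$ give
$$\operatorname{var}W(x)\le8\mathrm e^\lambda\sigma^4(x)+8\sigma^2(x)\Psi(\Delta(x)).$$
The variables $W(x)$ and $W(x')$ are independent when $|x-x'|_\infty>h$, so $\operatorname{var}W\le(2h)^d\int\operatorname{var}W(x)\,\mathrm dx$. Both $\sup\sigma^2$ and $\int\sigma^2$ are $O(1/(nh^d))$. The variance is therefore $O(\mathrm e^\lambda/(n^2h^d)+\mu/n)$.

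*Proof of theorem 2.* Let $f\in\mathcal F$. Since $|\Delta|\le\kappa L$, (10) bounds $\Psi(\Delta)$ by a constant times $\min(\Delta^2,y|\Delta|)$ with $y=\min(1,b)$. On the event of lemma 4, it follows that $\mu\le C_3\tau$. By Chebyshev's inequality, rejecting when $N\le m$ and $W>C_4\tau$ gives level $\alpha$ for a suitable $C_4$.

Under the alternative, (2) gives $\int_A|\Delta|\ge\rho(f)/4$, because $\hat g\in\mathcal F$. Split $A$ according to whether $|\Delta|\le1/\Omega$. By (10) and the Cauchy–Schwarz inequality,
$$\mu\ge c\min\{\rho(f)^2/|A|,\ b\rho(f)\}\ge cC\tau.$$
For large $C$, lemma 5 gives $\mathbb P[W\le C_4\tau]\le\beta/2$. Finally, $2\ge C\tau/b\ge Cn^{-1/2}$, so $\mathbb P[N>m]\le2/m\le\beta/2$ as well.

## 4. Applications

### 4.1. Minimax rates

Fix an integer $r\ge1$ and let $0<s\le r$. Let $\Sigma=\Sigma(s,L)$ consist of the densities $f\le L$ that vanish outside $[0,1]^d$ and satisfy $\|\nabla_y^rf\|\le L|y|_\infty^s$ for all $y\in\mathbb R^d$. Here $\nabla_yf=f(\cdot+y)-f$. With $U$ the uniform density on $[-1/(2r),1/(2r)]^d$, we use the standard kernel
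$$K=\sum_{j=1}^r(-1)^{j+1}\binom rj j^{-d}U(\cdot/j).$$
Then $f-K_h*f=(-1)^r\int U(y)\nabla^r_{-hy}f\,\mathrm dy$. Take $A=[0,1]^d$. For $f\in\Sigma$ and $h\le1$, this identity and the Cauchy–Schwarz inequality give
$$\|K_h*f-f\|\le Lh^s,\qquad v\le C(nh^d)^{-1/2}+(nh^d)^{-1}.\tag{11}$$

We consider classes satisfying
$$\mathcal F\subset\Sigma,\qquad H_{\mathcal F}(\epsilon)\le M\epsilon^{-p}\quad\text{for all }\epsilon>0.\tag{12}$$
Let $\rho_n^*(\mathcal F)$ be the infimum of those $\rho$ for which some test of level $\alpha$, possibly randomized, accepts with probability at most $\beta$ at every $f\in\Sigma$ with $\rho(f)\ge\rho$. Put $E=4s+4sp+dp$ and $\rho_n=\max(\rho_{n,0},\rho_{n,1})$, where $\rho_{n,0}=n^{-2s/(4s+d)}$ and
$$\rho_{n,1}=\begin{cases}n^{-1/(2+2p)}&\text{if }p<d/(2s)-1&\text{(case I)},\\[2pt](n^{2+p}\log^pn)^{-s/E}&\text{if }d/(2s)-1<p<d/s&\text{(case II)},\\[2pt]n^{-s/(2s+d)}&\text{if }p\ge d/s&\text{(case III)}.\end{cases}$$

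**Theorem 3**
*Let $M,p>0$, $p\ne d/(2s)-1$ and $\alpha+\beta<1$. There are positive constants $c,C$, not depending on $n$ or $\mathcal F$, such that:*

(a) *every class satisfying (12) has $\rho_n^*(\mathcal F)\le C\rho_n$ for all $n\ge3$;*

(b) *if $L\ge L_0(d,r)$, some fixed class satisfying (12) has $\rho_n^*(\mathcal F)\ge c\rho_n$ for all large $n$.*

For $s\ge d/4$, all classes satisfying (12) can thus be tested at the rate of a simple hypothesis if and only if $p\le p^*=2d/(4s+d)$. For $p^*<p<d/s$, the rate is polynomially slower than both $\rho_{n,0}$ and $n^{-1/(2+p)}$, but polynomially faster than the rate $n^{-s/(2s+d)}$ of the kernel estimator. At the excluded value of $p$, monotonicity in $p$ still determines the exponent; we make no claim about logarithmic factors there.

*Proof of (a).* Take $h=\rho_n^{1/s}$. By (3) and (11), condition (2) holds when $\rho(f)\ge8L\rho_n$. In case III we have $v=O(\rho_n)$, and theorem 1 applies with $\mathcal F_f$ empty.

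In the other cases, apply theorem 2 with $\epsilon=(n\rho_n^2)^{-1/p}$ and $\lambda=1+\log(\rho_n/\rho_{n,0})$. Then $H_{\mathcal F}(\epsilon)\le Mn\rho_n^2$ and
$$\frac{\mathrm e^{\lambda/2}}{nh^{d/2}}=\sqrt{\mathrm e}\,\rho_n^2\Big(\frac{\rho_{n,0}}{\rho_n}\Big)^{3/2+d/(2s)}\le2\rho_n^2.$$
In case I, $\epsilon\le\rho_n^2$. In case II,
$$(\epsilon b/\rho_n^2)^{2p}=\big(n^{2+p}\lambda^p\rho_n^{E/s}\big)^{-1}.\tag{13}$$
If $p\le p^*$, this is at most one, since $\rho_n\ge\rho_{n,0}$. If $p>p^*$, it is bounded, since $\rho_n\ge\rho_{n,1}$ and $\lambda$ is of order $\log n$. Hence $\tau=O(\rho_n^2)$.

In both cases $\rho_n$ is polynomially smaller than $n^{-s/(2s+d)}$. Thus $(\rho_n/b)^2=\lambda n\rho_n^{2+d/s}$ is bounded and $\tau/b=O(\rho_n)$. This proves (a).

### 4.2. Unknown smoothness

For $s\ge d/4$, the test of section 2 attains the optimal exponent without knowledge of $s,L,p$ or $M$. Following Ingster (2000), apply (1) at level $\alpha/(1+\log_2n)$ for each $h=2^{-j}$, $0\le j\le\log_2n$, and reject if any of these tests rejects.

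**Corollary 1**
*This test has level $\alpha$. If (12) holds with $s\ge d/4$ and $p\le d/s$, and $n\ge16$, it accepts with probability at most $\beta$ whenever $f\in\Sigma$ and $\rho(f)\ge C\bar\rho_n$, where*
$$\bar\rho_n=\max\big\{(\sqrt{\log\log n}/n)^{2s/(4s+d)},\ n^{-s(2+p)/E}\big\}.$$

*Proof.* The level follows from the union bound. Take $h$ on the grid with $\bar\rho_n^{1/s}\le h<2\bar\rho_n^{1/s}$, and put $b=(nh^d)^{-1/2}$. As $s\ge d/4$, we have $b\le1$, so $v=O(b)$ and $q\le(L+1)h^d$. With $\epsilon=(n\bar\rho_n^2)^{-1/p}$, the computation (13) for $\lambda=1$ gives
$$b\gamma=O\big(b\sqrt{\log\log n/n}+b\epsilon+H_{\mathcal F}(\epsilon)/n\big)=O(\bar\rho_n^2).$$
Since $\bar\rho_n=O(b)$, also $\gamma=O(\bar\rho_n)$. Now apply theorem 1.

### 4.3. The statistic $T_n$

A change of statistic is needed for these rates. Let $c_\alpha$ be the smallest critical value that gives $T_n$ level $\alpha$.

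**Proposition 1**
*Let $d=1$ and let $K$ be a symmetric density. There are a class $\mathcal F=\{g_0,g_1\}$ of smooth densities and a $c>0$ such that, for any deterministic $h\to0$ with $nh\to\infty$, $\mathbb P_f[T_n>c_\alpha]\to0$ along translates $f$ of $g_0$ with $\rho(f)=cn^{-2/5}$.*

*Proof.* For smooth $g$ of compact support, $B(g)=\|K_h*g-g\|$ and $V(g)=\mathbb E_g\|f_{n,h}-K_h*g\|$ are asymptotic to constants, depending only on $K$, times $h^2\int|g''|$ and $(nh)^{-1/2}\int\sqrt g$ (Devroye & Györfi, 1985, chapter 5). Choose $g_0,g_1$ with disjoint supports in $(0,1)$, so that both integrals are at least nine times larger for $g_1$. It suffices to take $g_0$ narrow and then $g_1$ wide and rapidly oscillating.

Let $e_n=B(g_0)+V(g_0)$. For some $c>0$, eventually $e_n\ge cn^{-2/5}$. We have
$$\mathbb E_{g_1}\|f_{n,h}-g_1\|\ge\max\{B(g_1),V(g_1)/2\}\ge(3-o(1))e_n.$$
By McDiarmid's inequality, $L_1$ errors fluctuate on the scale $n^{-1/2}=o(e_n)$. Under $g_1$ the distance to $g_0$ tends to two, so $c_\alpha\ge(3-o(1))e_n$. Under $f$, however, $T_n\le\|f_{n,h}-f\|+\rho(f)\le(2+o_P(1))e_n$.

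## 5. Lower bounds

We now prove theorem 3(b). Since $\rho_n^*(\mathcal F)$ is non-increasing in $n$, it suffices to consider large $n$ of the form $2^l$.

Fix a smooth density $g_0$ supported in $[0,1]^d$ and equal to one on $[1/4,3/4]^d$. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Given $\delta=\delta_n\to0$, let $J=\lfloor\delta^{-1/s}\rfloor$. Divide $[1/4,3/4]^d$ into $k=J^d$ equal cubes, with lower corners $x_i$, and put $\psi_i=\psi(2J(\cdot-x_i))$. For $\theta\in[-1,1]^k$, define the density
$$f_\theta=g_0+\sum_i\theta_i\psi_i.$$
Then $\|f_\theta-f_{\theta'}\|=c_\psi|\theta-\theta'|_1/k$, where $c_\psi=2^{-d}\|\psi\|\le1$. As $\|\nabla_y^r\psi_i\|\le Ck^{-1}\min\{1,(J|y|_\infty)^r\}$, we have $f_\theta\in\Sigma$ whenever $|\theta|_1\le2k\delta$ and $L\ge L_0(d,r)$.

The likelihood ratios $\Lambda_\theta$ of the sample with respect to $g_0$ satisfy, with $c'=2^{-d}\int\psi^2\le1$,
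$$\mathbb E_{g_0}\Lambda_\theta\Lambda_{\theta'}=(1+c'\langle\theta,\theta'\rangle/k)^n\le\exp(c'n\langle\theta,\theta'\rangle/k).\tag{14}$$
For a prior $\Pi$ on $\theta$, let $\mathbb P_\Pi$ be the resulting law of the sample. The next lemma replaces the support of a prior by a much smaller class.

**Lemma 6**
*Let $\Pi_n$ be a prior supported on $\{|\theta|_2^2\le20k\delta_n^2,\ |\theta|_1\le k\epsilon_n\}$. Suppose that $n\delta_n^2/\log n\to\infty$ and that, for large $n$, $\epsilon_n\le2\delta_n$ and*
$$22n\delta_n^2\le M\epsilon_n^{-p}.\tag{15}$$
*For every large $n_0$, there is a class $\mathcal F$ satisfying (12), made up of $g_0$ and densities from the supports of the $\Pi_n$, $n\ge n_0$, such that every sequence of tests of level $\alpha$ for $\mathcal F$ rejects with $\mathbb P_{\Pi_n}$-probability at most $\alpha+o(1)$.*

*Proof.* Draw $N_n=\lceil\exp(21n\delta_n^2)\rceil$ parameters independently from $\Pi_n$. By (14), the average of their likelihood ratios is at expected squared $L_2(\mathbb P_{g_0})$ distance at most $\exp(20n\delta_n^2)/N_n\to0$ from $\int\Lambda_\theta\,\mathrm d\Pi_n$. Fix a realization that meets this bound. Its uniform mixture is within $o(1)$ of $\mathbb P_{\Pi_n}$ in total variation.

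Let $\mathcal F$ consist of $g_0$ and the chosen densities for all $n=2^l\ge n_0$. It is $\epsilon$-covered by $g_0$ and the densities chosen at those $n$ with $\epsilon_n>\epsilon$. For each such $n$, (15) gives $1+N_n\le\exp(M\epsilon^{-p})/n$. Summing over powers of two proves (12).

We also need two priors with equal moments, one of which sits mostly at zero.

**Lemma 7**
*Let $0<t<1$ and $D=2D'$ with $D'$ odd. There are probability measures $\pi_0$ on $\{0,\pm1,\dots,\pm D\}$ and $\pi_1$ on $\{\pm t,\pm1,\dots,\pm D\}$ with equal moments up to order $D$, such that $\int_{|x|\ge1}x^2\,\mathrm d\pi_i\le17t^2$ for $i=0,1$.*

*Proof.* For polynomials of degree at most $D$, Lagrange interpolation gives $P(t^2)=\sum_{j=0}^D\ell_jP(j^2)$. Here $\ell_0>0$ and, for $j\ge1$,
$$|\ell_j|\le\frac{t^2}{j^2}\prod_{1\le i\le D,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{t^2}{j^2}\,\frac{2(D!)^2}{(D-j)!(D+j)!}\le\frac{2t^2}{j^2}.$$
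Let $Q(x)=x^{-2}\sin^2(D'\arcsin(x/D))$ on $[-D,D]$. As $D'$ is odd, $Q$ is an even polynomial of degree $D-2$. It satisfies $Q\ge0$, $Q(j)\le j^{-2}$ and $Q(t)\ge t^{-2}\sin^2(t/2)\ge1/5$.

Consider the signed measure with mass $Q(t)$ at $t$ and mass $-\ell_jQ(j)$ at $j=0,\dots,D$. By the interpolation formula, it annihilates the even powers of degree at most $D$. Its positive and negative parts thus have the same mass, which is at least $1/5$. Normalize and symmetrize them to obtain $\pi_1$ and $\pi_0$. Each gives $\{-j,j\}$ mass at most $10t^2/j^4$ for $j\ge1$, and $10\sum j^{-2}<17$.

*Proof of theorem 3(b).* One of $\rho_{n,0},\rho_{n,1}$ is eventually the larger, so it suffices to find a class for each. Below, $c>0$ is a small constant.

*The rate $\rho_{n,0}$.* This is Ingster's argument. Take $\mathcal F=\{g_0\}$, $\delta=c\rho_{n,0}$ and $\Pi$ uniform on $\{\pm\delta\}^k$. By (14), the second moment of the likelihood ratio of $\mathbb P_\Pi$ is at most $\exp(n^2\delta^4/(2k))\le\exp(2^dc^{4+d/s})$. For small $c$, the total variation distance from $\mathbb P_{g_0}$ is below $1-\alpha-\beta$, while $\rho(f_\theta)=c_\psi\delta$.

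*Case III.* Take $\delta=c\rho_{n,1}$ and the uniform prior on $\{\pm\delta\}^k$. Lemma 6 applies with $\epsilon_n=\delta$, exponent $d/s$ and constant $M'=22c^{2+d/s}$. For small $c$, the resulting class satisfies (12), as entropies vanish for $\epsilon\ge2$.

Put $\epsilon=c_\psi\delta/8$. Two parameters whose densities lie in one ball of radius $2\epsilon$ differ in at most $k/4$ coordinates. By Hoeffding's inequality, such a ball has prior mass at most $\mathrm e^{-k/8}$. Hence, for small $c$,
$$\Pi[\rho(f_\theta)<\epsilon]\le\exp(M'\epsilon^{-d/s}-k/8)\to0.$$
By lemma 6, $\rho_n^*(\mathcal F)\ge\epsilon$ for large $n$.

*Cases I and II.* Take $\delta=c\rho_{n,1}$. In case I, $k/n$ grows polynomially; let $D\equiv2\pmod4$ be a large constant and $a=1/D$. In case II, $k/n$ decreases polynomially; let $D$ be the least integer above $2\log n$ with $D\equiv2\pmod4$, and $a^2=k/(\mathrm e^3nD)$. In both cases $aD\le1$ and $na^2\le k$ for large $n$, and $n\delta^2$ grows polynomially. Moreover $t=\delta/a\to0$; in case II this uses $p<d/s$.

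For $j=0,1$, let $\Pi^j$ be the law of $\theta=a\zeta$, where the $\zeta_i$ are independent with the law $\pi_j$ of lemma 7. We first compare $\mathbb P_{\Pi^0}$ and $\mathbb P_{\Pi^1}$. The allocation of the observations to the cubes, and the observations outside the cubes, have the same law under every $f_\theta$. Given these, different cubes are independent. In a cube with $R$ observations, rescaled to $[0,1]^d$, the joint density is
$$\int\prod_{l\le R}(1+a\zeta\psi(y_l))\,\mathrm d\pi_j(\zeta).$$
The products $\prod_{l\in I}\psi(y_l)$ are orthogonal and have $L_2$ norm at most one. Thus the squared $L_2$ distance between the two densities is at most $4\sum_{j>D}\binom Rj(aD)^{2j}$. As $\mathbb E\binom Rj\le(n/k)^j/j!$, the total variation distance between $\mathbb P_{\Pi^0}$ and $\mathbb P_{\Pi^1}$ is at most
$$k\Big(\sum_{j>D}\frac{(na^2D^2/k)^j}{j!}\Big)^{1/2}.$$
In case I, this is at most $2k(n/k)^{D/2}$, which tends to zero if $D=D(s,p,d)$ is large. In case II, it is at most $k\mathrm e^{-D}\le1/n$.

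Now condition both priors on the event $\sum_i\zeta_i^2\,\mathbb I\{|\zeta_i|\ge1\}\le20kt^2$. By Chebyshev's inequality, its complement has probability at most $2D^2/(kt^2)\le2D^2/(n\delta^2)\to0$. The two mixtures therefore remain at distance $o(1)$.

The conditioned $\Pi^0$ has the support required in lemma 6, with $\epsilon_n=20\delta^2/a=20t\delta$. Condition (15) reads
$$22\cdot20^p\,n\delta^{2+2p}a^{-p}\le M.$$
By the definition of $\rho_{n,1}$, the left-hand side is at most a constant times $c^{2+2p}$ in case I, and at most a constant times $c^{E/(2s)}$ in case II. So (15) holds for small $c$.

Let $\mathcal F$ be the class given by lemma 6, with $n_0$ so large that $20t^2\le c_\psi/2$ for all $n\ge n_0$. Every $g\in\mathcal F$ then equals $g_0$ outside a set of measure at most $c_\psi/2$. Under the conditioned $\Pi^1$, we have $|\theta|_1\le k\delta(1+20t)\le2k\delta$ for large $n$, so $f_\theta\in\Sigma$. Also $|\theta_i|\ge\delta$ for all $i$. Since $\sum_i|\psi_i|$ is bounded by one and has integral $c_\psi$, it follows that $\rho(f_\theta)\ge c_\psi\delta/2$.

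Any test of level $\alpha$ has average power at most $\alpha+o(1)<1-\beta$ against these alternatives. Hence $\rho_n^*(\mathcal F)\ge c_\psi\delta/2$ for large $n$, and the theorem is proved.
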